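# A Short Proof of the Tree Echo State Property for Deep Reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gallicchio and Micheli gave a norm condition under which a Deep Tree Echo State Network forgets its initial state. We prove their theorem by taking a limit in one scalar inequality. The proof needs a weaker hypothesis, with no restriction on the weights between layers, and gives a stronger, uniform conclusion. The published statement requires a correction: the depth of the shallowest absent child, rather than the height, must tend to infinity. We show that this correction is the smallest possible. We also give a complete proof of the companion necessary condition, whose strict inequality must be made non-strict.

*Keywords:* Reservoir Computing, Deep Tree Echo State Networks, Echo State Property, Cascade Stability

## 1. Introduction

A reservoir encodes its input by a state transition system that is never trained, so it matters that the encoding does not depend on an arbitrary initial state. For layered reservoirs operating on trees, Gallicchio and Micheli [5] call this requirement the Tree Echo State Property (TESP). Their Theorem 1, which we regard as the main theorem, guarantees it under a bound on sums of products of weight norms. Their Theorem 2 is a necessary condition in terms of spectral radii.

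The question addressed here is how little is needed to prove the main theorem. Three lines of earlier work bear on it.

The first is *global contraction*. Jaeger [7] used it for one layer on sequences. Gallicchio and Micheli used it for one layer on trees, where it also shows that trees sharing a large top part have close encodings [3], and for several layers on sequences [4]. The proof in [5] belongs to this line. It rewrites each layer as a function of the children's states in that layer and all lower ones. It then derives and solves a recursion for Lipschitz constants, assembles a contraction of the product space, and iterates that contraction down the tree.

The second is *cascade stability*. On sequences, it is known that a condition on each layer separately suffices. Ma, Shen and Cottrell [9] give such a norm condition for a stacked echo state architecture, and theirs is the closest earlier statement to ours. D'Amico, La Bella and Farina [1] treat series connections by quadratic Lyapunov functions. De Carli et al. [2] collect layer-wise estimates for gated networks into a vector inequality and bound the powers of its matrix. For graphs, [6] has a single-layer condition with the layer's input held fixed.

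The third is the *asymptotic gain* method of control theory (see, e.g., [12]), which compares the limiting sizes of signals without estimating their transients. We borrow this device and apply it to the worst discrepancy that a layer can exhibit over all trees. The supremum removes the tree structure, and the limit removes the recursion in depth. What remains says that a layer forgets whenever the layer below it does. The argument needs no global contraction, solved recursion, Lyapunov function or matrix power, and it invokes none of the cited results.

Section 2 fixes the notation. Section 3 states the two conditions and shows by examples why their published forms need correction. Section 4 concludes. The proofs are in Appendices A and B.

## 2. Deep Tree Echo State Networks

A $k$-ary tree is either the empty tree $nil$, or $\mathbf t=n(\mathbf t_1,\dots,\mathbf t_k)$, where $n$ is a node with label $\mathbf u(n)\in\mathcal U\subseteq\mathbb R^{N_U}$ and the $\mathbf t_i$ are $k$-ary trees. Trees are finite, the root has depth $0$, and each $nil$ marks an absent child. The depth of the shallowest $nil$ is given by

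$$d(nil)=0,\qquad d\big(n(\mathbf t_1,\dots,\mathbf t_k)\big)=1+\min_i d(\mathbf t_i).$$

A tree is *perfect* if all inner nodes have $k$ children and all leaves have the same depth. A perfect tree of height $h$ has $d(\mathbf t)=h+1$. When $k=1$, every non-empty tree is perfect.

A Deep Tree Echo State Network (DeepTESN) has $N_L$ layers of $N_R$ units. At a node $n$ with children $ch_i(n)$, it computes

$$\mathbf x^{(l)}(n)=\tanh\Big(\mathbf W^{(l)}\mathbf x^{(l-1)}(n)+\sum_{i=1}^k\hat{\mathbf W}^{(l)}\mathbf x^{(l)}(ch_i(n))\Big),\qquad l=1,\dots,N_L, \tag{1}$$

where $\mathbf x^{(0)}(n)=\mathbf u(n)$. The global state is $\mathbf x=(\mathbf x^{(1)},\dots,\mathbf x^{(N_L)})$. Absent children receive an initial state from a bounded set $\mathcal R^*\subset\mathbb R^{N_LN_R}$, for instance $[-1,1]^{N_LN_R}$. We write $\hat F(\mathbf t,\mathbf x_0)$ for the root state when they all receive $\mathbf x_0$. Layer states carry the Euclidean norm, matrices the induced norm, and global states the maximum of their layer norms.

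It costs nothing to let the initial state vary from place to place. A *run* $\mathbf r$ is a tree with an element of $\mathcal R^*$ written at each $nil$, and $\mathbf x(\mathbf r)$ is its root state. Two runs *agree to depth $m$* if they have the same nodes, labels and written states at all depths smaller than $m$.

## 3. Tree Echo State Property

**Definition 1 (Tree Echo State Property).** *A DeepTESN has the TESP if, for all $\mathbf x_0,\mathbf z_0\in\mathcal R^*$,*

$$\|\hat F(\mathbf t,\mathbf x_0)-\hat F(\mathbf t,\mathbf z_0)\|\to0 \tag{2}$$

*along every sequence of admissible input trees with $d(\mathbf t)\to\infty$.*

In [5], it is the height that tends to infinity. This makes no difference for sequences or perfect trees. For general trees the change is unavoidable, as Remark 1 shows.

**Theorem 1 (Sufficient Condition).** *Suppose that*

$$k\,\|\hat{\mathbf W}^{(l)}\|<1\qquad\text{for } l=1,\dots,N_L. \tag{3}$$

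*Then*

$$\sup\{\|\mathbf x(\mathbf r)-\mathbf x(\mathbf s)\|:\ \mathbf r,\mathbf s\text{ agree to depth }m\}\to0\qquad\text{as }m\to\infty, \tag{4}$$

*and the TESP holds. In particular, both conclusions hold under the hypothesis of [5, Theorem 1],*

$$\sigma_T=k\max_{l}\sum_{i=1}^{l}\|\hat{\mathbf W}^{(i)}\|\prod_{j=i+1}^{l}\|\mathbf W^{(j)}\|<1. \tag{5}$$

See Appendix A for the proof.

**Theorem 2 (Necessary Condition).** *Suppose that perfect $k$-ary trees with zero labels are admissible at every height, and that $\mathcal R^*$ contains a neighborhood of $\mathbf 0$. If the TESP holds, then*

$$\rho_T=k\max_l\rho(\hat{\mathbf W}^{(l)})\le1, \tag{6}$$

*where $\rho$ denotes the spectral radius.*

See Appendix B for the proof. It uses only perfect trees, so it applies equally to the definition in [5]. The neighborhood assumption is implicit there, since the zero state is perturbed in an unrestricted direction.

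**Remark 1 (The correction to Theorem 1 is minimal).** Take $N_L=N_R=1$, $\mathcal R^*=[-1,1]$, $\mathbf W^{(1)}=0$ and $\hat{\mathbf W}^{(1)}=1/(2k)$, so that $\sigma_T=1/2$. Then $\hat F(\mathbf t,0)=0$. From the initial state $1$, all states are positive, and a node with a child in state $x$ has state at least $\varphi(x)=\tanh(x/(2k))$. Climbing from the shallowest $nil$ to the root gives

$$\hat F(\mathbf t,1)-\hat F(\mathbf t,0)\ \ge\ \varphi^{d(\mathbf t)}(1)>0,$$

where the exponent denotes iteration. For this network, therefore, equation 2 forces $d(\mathbf t)\to\infty$.

When $k\ge2$, a root with one leaf child and one tall subtree has $d(\mathbf t)\le2$ and arbitrary height. So the published statement, read literally with heights, is false. The iteration in [5, equation A.3] can be continued only until a branch ends. Theorem 1 gives the published conclusion along *exactly* those sequences of trees for which equation 5 implies it.

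**Remark 2 (Trees of arbitrary shape).** One could instead keep the height $h$ and perturb the initial state only below the deepest leaves, padding the other absent children identically in both runs. These runs agree to depth $h+1$, so equation 4 proves this reading too, for trees of every shape. Equation 4 also allows the deep labels and the deep shape to differ.

**Remark 3 (The correction to Theorem 2 is unavoidable).** In [5], inequality 6 is strict. However, the network with $N_L=N_R=1$ and $\hat{\mathbf W}^{(1)}=1/k$ has $\rho_T=1$ and satisfies the TESP (Remark 5). For sequences, this boundary behavior was shown by Mayer [10].

Condition 3 can be much weaker than condition 5. If all inter-layer norms equal $\omega>1$ and all recursive norms equal $\hat\omega$, condition 5 requires $k\hat\omega<(\omega-1)/(\omega^{N_L}-1)$. Condition 3 requires only $k\hat\omega<1$.

## 4. Conclusions

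The sufficient condition for the TESP follows by subtracting two copies of the state equation, taking a supremum, and passing to the limit. The products of inter-layer norms in equation 5 come from asking the whole network to contract at every step. Forgetting does not require this, and dropping the requirement both shortens the proof and strengthens the theorem. The necessary condition holds with a non-strict inequality, which cannot be improved.

## Appendix A. Proof of Theorem 1

For $l\ge1$, let $e_l(m)$ be the supremum of $\|\mathbf x^{(l)}(\mathbf r)-\mathbf x^{(l)}(\mathbf s)\|$ over all pairs of runs that agree to depth $m$, and put $e_0(m)=0$. Since $\mathcal R^*$ and $\tanh$ are bounded, $e_l(m)$ is finite. It is non-increasing in $m$, so it has a finite limit $E_l\ge0$.

Two distinct runs that agree to depth $m+1$ have the same root label, and their $i$-th subtrees agree to depth $m$ for each $i$. Subtract their two instances of equation 1 at the root. As $\tanh$ is 1-Lipschitz,

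$$e_l(m+1)\ \le\ \|\mathbf W^{(l)}\|\,e_{l-1}(m+1)+k\,\|\hat{\mathbf W}^{(l)}\|\,e_l(m). \tag{A.1}$$

Letting $m\to\infty$ gives

$$\big(1-k\|\hat{\mathbf W}^{(l)}\|\big)\,E_l\ \le\ \|\mathbf W^{(l)}\|\,E_{l-1}.$$

The factor on the left is positive and $E_0=0$, so every $E_l$ is zero. This is equation 4.

The TESP follows because the two runs in equation 2 agree to depth $d(\mathbf t)$. Finally, condition 5 implies condition 3 by keeping only the term $i=l$ of each sum. ∎

The next two remarks are not part of the proof.

**Remark 4 (Rate).** The geometric bound obtained within the proof in [5] is also retained. Substituting equation A.1 into itself down the layers gives $\max_l e_l(m+1)\le\sigma_T\max_l e_l(m)$. Hence $\max_l e_l(m)\le\sigma_T^m\max_l e_l(0)$.

**Remark 5 (Boundary example).** For real $a,b$,

$$|\tanh a-\tanh b|=\frac{2\sinh|a-b|}{\cosh(a+b)+\cosh(a-b)}\le2\tanh\frac{|a-b|}{2}.$$

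For the network of Remark 3, this sharpens equation A.1 to $e_1(m+1)\le2\tanh(e_1(m)/2)$. Thus $E_1\le2\tanh(E_1/2)$, which forces $E_1=0$.

## Appendix B. Proof of Theorem 2

The argument in [5] iterates a linear approximation without controlling its error. Moreover, instability of the zero state does not by itself contradict equation 2. The convergence there need not be uniform in the initial state (see [11] for this distinction), so an orbit might leave a neighborhood of zero and later return.

We keep the Jacobian computation of [5] and add the classical invariant cone estimate. We then pull back the set of trapped orbits, as in saddle-avoidance proofs [8]. A rank argument covers singular weight matrices.

**Reduction to one map.** Let $G(\mathbf x)$ be the state of a node with zero label whose $k$ children all have state $\mathbf x$. This is a real-analytic self-map of $\mathbb R^{N_LN_R}$ with $G(\mathbf 0)=\mathbf 0$. By equation 1, the Jacobian $A=DG(\mathbf 0)$ is block triangular with diagonal blocks $k\hat{\mathbf W}^{(l)}$, so $\rho(A)=\rho_T$.

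On the perfect zero-labeled tree of height $h$, the root state is $G^{h+1}(\mathbf x_0)$. The TESP therefore gives $G^n(\mathbf x)\to\mathbf 0$ for every $\mathbf x\in\mathcal R^*$. Suppose, for a contradiction, that $\rho(A)>1$.

**An expanding cone.** Choose $a\in(1,\rho(A))$ that is not the modulus of an eigenvalue. Split $\mathbf v=\mathbf v_++\mathbf v_-$ along the real invariant subspaces of $A$ for the eigenvalues of modulus above and below $a$. With $|\cdot|$ the Euclidean norm, put

$$Q(\mathbf v)=|\mathbf v_+|-|\mathbf v_-|.$$

This function is Lipschitz, positively homogeneous, and positive somewhere. By the spectral radius formula, for all large $N$ and with $\mu=a^N>1$, we have $|A^N\mathbf v_+|\ge2\mu|\mathbf v_+|$ and $|A^N\mathbf v_-|\le\frac{\mu}{2}|\mathbf v_-|$ for every $\mathbf v$. Hence

$$Q(A^N\mathbf v)\ge\mu Q(\mathbf v)+\tfrac12|\mathbf v|.$$

It follows that $Q(M\mathbf v)\ge\mu Q(\mathbf v)$ for every $\mathbf v$ and every matrix $M$ in some ball around $A^N$.

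The integers $\max_{\mathbf x}\operatorname{rank}DG^n(\mathbf x)$ are non-increasing in $n$ by the chain rule, and positive because $A^n\ne0$. Take $N$ so large that they also equal a constant $r$ for all $n\ge N$, and set $f=G^N$.

Choose a closed ball $B\subseteq\mathcal R^*$ around $\mathbf 0$ on which $Df$ lies in the above ball of matrices. Averages of $Df$ along segments in $B$ lie there too. Thus, for $\mathbf x,\mathbf y\in B$ and every $\mathbf v$,

$$Q(Df(\mathbf x)\mathbf v)\ge\mu Q(\mathbf v),\qquad Q(f(\mathbf y)-f(\mathbf x))\ge\mu Q(\mathbf y-\mathbf x). \tag{B.1}$$

Let $S=\{\mathbf x: f^j(\mathbf x)\in B\text{ for all }j\ge0\}$. This set is closed and $f(S)\subseteq S$. Since $Q$ is bounded on $B-B$ and $\mu>1$, iterating the second inequality gives

$$Q(\mathbf y-\mathbf x)\le0\qquad\text{for all }\mathbf x,\mathbf y\in S. \tag{B.2}$$

**The contradiction.** Every orbit starting in $B$ tends to $\mathbf 0$, so the closed sets $f^{-n}(S)$, $n\ge1$, cover $B$. Baire's theorem says that if countably many closed sets cover a ball, one of them has non-empty interior. So $f^n(V)\subseteq S$ for some $n$ and some non-empty open set $V$.

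Some $r\times r$ minor of $Df^{n+1}$ is a non-zero analytic function, and so cannot vanish throughout $V$. Pick $\mathbf x\in V$ where it is non-zero, and put $\mathbf p=f^n(\mathbf x)\in B$. In the identity

$$Df^{n+1}(\mathbf x)=Df(\mathbf p)\,Df^n(\mathbf x),$$

the left side has rank $r$, while $Df(\mathbf p)$ has rank at most $r$. These two matrices therefore have the same range. By the first inequality in B.1, that range contains a vector on which $Q$ is positive. Write this vector as $Df^{n+1}(\mathbf x)\mathbf w$.

For small $\varepsilon>0$, we have $\mathbf x+\varepsilon\mathbf w\in V$ and, by continuity and homogeneity of $Q$,

$$Q\big(f^{n+1}(\mathbf x+\varepsilon\mathbf w)-f^{n+1}(\mathbf x)\big)>0.$$

Both images lie in $S$, contradicting equation B.2. Hence $\rho_T\le1$. ∎
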